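# Inverse subsumption for a linear recursive clause: complete induction fields and the complexity of boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract** Inverse subsumption becomes complete for explanatory induction when suitable tautologies are added to a ground bridge theory. However, these tautologies come from an induction field that has to anticipate the unknown hypothesis. We determine which tautologies are needed, and how many, when the hypothesis is one *linear* clause. This is a first-order clause without equality in which one predicate occurs exactly once with each sign and no other predicate occurs with both signs. Function symbols are allowed. From a ground bridge theory of size $n$ alone, we compute $2^{O(n\log n)}$ tautologies that are complete for all linear clauses, and we show that $2^{\Omega(n\log n)}$ can be necessary. We then call a linear clause *bounded* if a fixed number of tautologies suffices for each ground clause that it implies. Our main result is that deciding boundedness is EXPSPACE-complete for linear clauses and PSPACE-complete for function-free linear clauses. The latter gives the exact complexity of uniform boundedness for a single linear Datalog rule, with constants allowed.

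**Keywords** Inverse subsumption · Induction field · Clause implication · Uniform boundedness · Inductive logic programming

## 1 Introduction

Explanatory induction seeks a hypothesis $H$ that is consistent with a background theory $B$ and satisfies $B\wedge H\models E$ for given examples $E$. Methods based on inverse entailment (Muggleton 1995) derive a ground *bridge theory* $F$ from $B\wedge\neg E$ and then search for $H$ with $H\models\neg F$. Yamamoto, Inoue and Iwanuma (2012) replaced this entailment by the subsumption

$$H\succeq\tau(M(F\cup Taut(T))). \tag{1}$$

Here $M$ computes the minimal complement, $\tau$ deletes tautologies, and $Taut(T)$ contains $a\vee\neg a$ for each ground atom $a\in T$.

Their completeness theorem is relative to an *induction field*, which determines $T$. The field must already contain the literals of the relevant ground instances of $H$, and the authors leave open how to provide it. They also prove that *maximal* hypotheses need no tautologies. Since each tautology can double the right-hand side of (1), two questions arise.

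1. Can a complete set $T$ be computed from $F$, without knowing $H$?
2. Which hypotheses need only boundedly many tautologies, and can we recognize them?

*Example 1* The following instance is due to Idestam-Almquist (1995). Let

$$F_1=\{p(a,f(a)),\ \neg p(f(a),a)\},\qquad C_1=p(f(X),Y)\leftarrow p(Z,X).$$

Then $C_1\models\neg F_1$, and (1) holds for $T=\{p(f(f(a)),a)\}$. It fails if $T$ uses only the terms of $F_1$. Thus even a two-literal hypothesis can require tautologies over new terms.

We answer both questions for a hypothesis consisting of one linear clause, of any size and with any function symbols. Already for a definite clause with two body atoms, no complete field can be computed (Sect. 5.1).

For the first question, we show that every required atom can be obtained from two generalizations of atoms in $F$. This gives a complete field of optimal size, up to the constant in the exponent. It also places implication by a linear clause in PSPACE.

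For the second question, we show that boundedly many tautologies suffice exactly when the clause is equivalent to a finite maximal hypothesis. Deciding this is EXPSPACE-complete, and PSPACE-complete without function symbols. The upper bounds rest on a counting argument. After normalization, the reduced self-resolvents of a bounded clause reach a limit. Resolving further adds a few terms, so reducing again removes equally few. We show that this forces every connected part of the limit to be short.

Section 2 gives the background. Sections 3 and 4 treat the two questions. Section 5 discusses the limits of the results and related work, and Sect. 6 concludes. The longer proofs are in the appendices.

## 2 Background

### 2.1 Preliminaries

We use first-order logic without equality and with infinitely many constants. A clause is a finite set of literals, and a clausal theory is a finite set of clauses. A *function-free* clause may contain constants. The size $|\cdot|$ of an expression is its number of symbol occurrences.

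A clause $C$ *subsumes* $D$, written $C\succeq D$, if $C\theta\subseteq D$ for some substitution $\theta$. A theory $H$ subsumes a theory $S$ if each clause of $S$ is subsumed by a clause of $H$. We identify $C$ with $\{C\}$. An atom *generalizes* each of its instances.

### 2.2 Hypothesis finding based on inverse subsumption

Let $F$ be a ground clausal theory. Its *complement* consists of the clauses formed by choosing one literal from each clause of $F$ and negating the chosen literals. The inclusion-minimal ones form $M(F)$. For a finite set $T$ of ground atoms, put

$$Bot(F,T)=\tau(M(F\cup Taut(T))).$$

This theory is equivalent to $\neg F$. Since an induction field affects (1) only through $T$, we call $T$ itself a *field*.

**Definition 1** (Complete field) A field $T$ is *complete* for $F$ and a class of theories if every $H$ in the class with $H\models\neg F$ satisfies $H\succeq Bot(F,T)$.

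The converse implication always holds. As usual, consistency with $B$ is a separate test.

### 2.3 Linear clauses and their powers

**Definition 2** (Linear clause) A clause is *linear* if it has the form

$$C=A\vee\neg A'\vee Q,$$

where the atoms $A$ and $A'$ have the same predicate $p$, the clause $Q$ does not contain $p$, and no predicate occurs in $Q$ with both signs. We call $A$ the *head*, $A'$ the *call*, and the members of $Q$ *side literals*.

Every definite clause whose head predicate occurs exactly once in its body is linear. Linear clauses may also be non-Horn.

A *chain* of length $n\ge1$ is a sequence of *steps* $C\theta_1,\dots,C\theta_n$ with $A'\theta_i=A\theta_{i+1}$. Its atoms are $a_0=A\theta_1$ and $a_i=A'\theta_i$. We call $a_0,a_n$ its *end atoms* and the others its *inner atoms*.

If there is a chain of length $n$, unification yields a most general one. The *power* $C^n$ consists of $a_0$, $\neg a_n$ and all side literals of this chain. Otherwise $C^n$ does not exist.

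A *path* for a non-tautological ground clause $D$ is a ground chain such that $D$ contains $a_0$, $\neg a_n$ and all its side literals. Thus $D$ has a path of length $n$ if and only if $C^n\succeq D$.

**Lemma 1** *Let $C$ be linear.*

(a) *$C\succeq Bot(F,T)$ if and only if every $D\in\tau(M(F))$ has a path whose inner atoms belong to $T$.*

(b) *$C$ implies a non-tautological ground clause $D$ if and only if $D$ has a path.*

*Proof of Lemma 1* A *completion* of $D\in\tau(M(F))$ adds one of $a,\neg a$ for each $a\in T$ that does not occur in $D$. Each completion contains a clause of $Bot(F,T)$, and each clause of $Bot(F,T)$ contains a completion. Hence $C\succeq Bot(F,T)$ if and only if $C$ subsumes all completions.

Suppose that $D$ has a path with inner atoms in $T$. Given a completion $D'$, take the least $i\ge1$ with $\neg a_i\in D'$. Then $a_{i-1}\in D'$, so $D'$ contains step $i$.

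Conversely, call a ground $p$-atom *derived* in either of two cases:

- its negation is in $D$;
- it begins a ground chain whose side literals are in $D$, whose inner atoms are in $T$, and whose last atom occurs negatively in $D$.

Form a completion $D'$ in which an added $p$-atom is negative exactly when it is derived. Give every other added atom a sign that its predicate does not have in $Q$. If $C\theta\subseteq D'$, then $Q\theta\subseteq D$ and $A'\theta$ is derived. Hence $A\theta$ begins a chain of the above kind. Since $A\theta$ is derived and positive in $D'$, it belongs to $D$. That chain is the required path.

For (b), apply the same construction with $T$ the set of all ground atoms. Falsifying the literals of $D'$ defines a Herbrand interpretation that falsifies $D$. If $C\models D$, some ground instance of $C$ is therefore contained in $D'$, and we obtain a path. The other direction is the soundness of resolution. □

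## 3 Inverse subsumption with computed induction fields

**Definition 3** (The field $T_F$) Take two unifiable atoms without common variables, each of which generalizes an atom of $F$. In their most general common instance, replace every variable by a subterm of $F$. The field $T_F$ consists of all atoms obtained in this way.

**Theorem 1** *Let $F$ be a ground clausal theory of size $n$. Then $T_F$ has $2^{O(n\log n)}$ atoms and is complete for $F$ and the class of linear clauses.*

*Proof of Theorem 1* An atom of $F$ has at most $(n+1)^n$ generalizations up to renaming. A most general common instance of two of them has at most $2n$ variables, and each variable has at most $n$ replacements. This proves the size bound.

Let $C\models\neg F$ and $D\in\tau(M(F))$. By Lemma 1(b), $D$ has a path with atoms $a_0,\dots,a_\ell$. It is an instance, under some $\theta$, of the most general chain of length $\ell$. Let $g_0,\dots,g_\ell$ be the atoms of that chain.

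Since $C^\ell\theta\subseteq D$, the variables of $C^\ell$ are sent to subterms of $F$. Change $\theta$ so that all other variables of the chain are also sent to subterms of $F$. The result is still a path for $D$.

Fix $0<i<\ell$. The most general chain is obtained by joining most general chains of lengths $i$ and $\ell-i$. Hence $g_i$ is the most general common instance of the call of $C^i$ and the head of $C^{\ell-i}$, renamed apart.

The *last* $i$ steps of the path show that the call of $C^i$ generalizes $a_\ell$. The *first* $\ell-i$ steps show that the head of $C^{\ell-i}$ generalizes $a_0$. Both $a_0$ and $a_\ell$ are atoms of $F$. Therefore $g_i\theta\in T_F$, and Lemma 1(a) applies. □

**Theorem 2** *For every $d\ge2$ there is a function-free ground theory $F$ of size $O(d)$ such that every field complete for $F$ and the definite linear clauses has at least $d^d-2$ atoms.*

*Proof of Theorem 2* Use the constants $0,\dots,d-1$ and a predicate $p$ of arity $d$. Let $F$ consist of the following unit clauses:

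- $\neg p(0,\dots,0)$ and $p(d-1,\dots,d-1)$;
- $next(i,i+1\bmod d)$ for every $i$;
- $zero(0,1)$, and $zero(i,0)$ for $i\ne0$;
- $one(1)$ and the four facts of the truth table of $nand$.

Using $next$ and $zero$, a conjunction of atoms can compute the truth value of "$X=i$" for any $i$. Using $nand$ and $one$, it can require any Boolean combination of such values. Hence some conjunction $Q_0(\bar X,\bar Y)$, with auxiliary variables, states that $\bar Y$ is the lexicographic successor of $\bar X$.

Consider $p(\bar X)\leftarrow p(\bar Y),Q_0$. The unique clause of $\tau(M(F))$ has a path, and each of its paths visits all $d^d$ tuples. Now apply Lemma 1. □

**Corollary 1** *Deciding $C\models D$, for a linear clause $C$ and an arbitrary clause $D$, is PSPACE-complete.*

*Proof of Corollary 1* We may assume that $D$ is not a tautology, and we replace its variables by new constants. Let $F=\neg D$, written as a set of unit clauses. Each atom of $T_F$ has a representation of size $O(|D|)$ as a directed acyclic graph. We can therefore guess a path one step at a time in polynomial space. Hardness is known for function-free linear rules (Gottlob and Papadimitriou 2003). □

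## 4 Inverse subsumption with boundedly many tautologies

### 4.1 Properties of bounded clauses

We now fix the hypothesis and vary the example. For a ground clause $D$ and an empty background theory, $\neg D$ is a bridge theory.

**Definition 4** (Bounded clause) Let $C$ be linear. For a non-tautological ground clause $D$ implied by $C$, let $t(C,D)$ be the least number of atoms in a field $T$ with $C\succeq Bot(\neg D,T)$. Let $t(C)$ be the supremum of these numbers, or $0$ if there is no such $D$. We call $C$ *bounded* if $t(C)$ is finite.

By Lemma 1, $t(C,D)+1$ is the length of a shortest path for $D$.

A *shortcut* of $C$ is a pair $(m,n)$ with $1\le m<n$ and $C^m\succeq C^n$. Equivalently, $C^n$ exists, and every chain of length $n$ can be replaced by one of length $m$ with the same end atoms and no new side literals.

Following Yamamoto et al. (2012), we call a theory *maximal* if it subsumes each of its non-tautological consequences.

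**Lemma 2** *For a linear clause $C$, the following are equivalent:*

(a) *$C$ is bounded;*

(b) *$C$ is equivalent to a finite maximal theory;*

(c) *some power of $C$ does not exist, or $C$ has a shortcut.*

*A shortcut $(m,n)$ gives $t(C)\le n-2$. If all powers exist and $C$ is bounded, there is a shortcut with $m\le t(C)+1$.*

*Proof of Lemma 2* Suppose that $C^n$ does not exist or that $(m,n)$ is a shortcut. Then every shortest path has length less than $n$, so $t(C)\le n-2$. Skolemizing a consequence and applying Lemma 1(b) shows that the existing powers $C^j$ with $j<n$ form a maximal theory. Thus (c) implies (a) and (b).

Under (b), each non-tautological member of the maximal theory is subsumed by a power of $C$. Finitely many powers then subsume all non-tautological consequences, which gives (a).

Finally, assume (a), let all powers exist, and put $n=t(C)+2$. If $C^n$ is a tautology, its head equals its call, so $(1,n+1)$ is a shortcut. Otherwise a shortest path for the skolemized $C^n$ gives $C^m\succeq C^n$ with $m\le t(C)+1$. □

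For a single linear Datalog rule, this property is known as *uniform boundedness*.

### 4.2 Deciding boundedness

A linear clause is *normal* if the arguments of its head are distinct variables, and so are the arguments of its call. The two lists may overlap. Its side literals may contain arbitrary terms.

In the next theorem, $A$ and $A'$ are unified as they stand, without renaming apart.

**Theorem 3** *Let $C=A\vee\neg A'\vee Q$ be linear.*

(a) *Whether some power of $C$ fails to exist is decidable in NP.*

(b) *If all powers exist and $A,A'$ are not unifiable, then $C$ is not function-free and has no shortcut.*

(c) *Let $A,A'$ have a most general unifier that produces an atom of size $s$. Then all powers exist. In time polynomial in $|C|$ and $s$, one can compute a normal clause $C^\circ$ whose head has arity at most $s$, such that:*

- *every shortcut of $C$ is a shortcut of $C^\circ$;*
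- *every shortcut $(m,n)$ of $C^\circ$ gives a shortcut $(m+2s,n+2s)$ of $C$;*
- *$C^\circ$ is function-free if $C$ is.*

**Theorem 4** *If a normal clause $C$ has a shortcut, it has one with $n\le2^{|C|^{O(1)}}$. For function-free normal clauses whose head has arity at most a fixed $k$, the bound is polynomial in $|C|$.*

**Theorem 5** *Fix a deterministic Turing machine that always halts and uses polynomial (resp. exponential) space. From an input, one can compute in polynomial time a definite linear clause $C$, function-free in the first case, all of whose powers exist. The clause has a shortcut if and only if the input is accepted. If $(m,n)$ is a shortcut, the input is accepted within $m$ steps.*

These theorems are proved in Appendices A, B and C, respectively.

**Main Theorem** *Deciding boundedness is EXPSPACE-complete for linear clauses and PSPACE-complete for function-free linear clauses. Both lower bounds hold for definite clauses. For function-free linear clauses whose head has fixed arity, the problem is in NP.*

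*Proof of Main Theorem* Hardness follows from Theorem 5 and Lemma 2.

For the upper bounds, first let $C$ be normal. Guess $m<n$ in binary within the bound of Theorem 4. The most general chain of length $n$ consists of renamed copies of $C$. Each of its terms and literals is thus specified by a part of $C$ and a copy number, and these specifications can be compared in polynomial space.

To verify $C^m\succeq C^n$, guess a chain of length $m$ one step at a time, sending the variables of each step to subterms of $C^n$. Check that its side literals belong to $C^n$ and that its end atoms are those of $C^n$. Only the current step is stored, so the test is in PSPACE. When the bound on $n$ is polynomial, we can guess the whole substitution instead.

Now let $C$ be any linear clause. If $A,A'$ are not unifiable, Theorem 3(a) and (b) decide boundedness, and a function-free $C$ is always bounded. Otherwise we apply the above test to $C^\circ$. In general $s\le2^{|C|}$, which gives EXPSPACE. For a function-free clause whose head has arity $k$, we have $s=k+1$. This gives the other two upper bounds. □

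**Corollary 2** *Let $C$ be a bounded linear clause all of whose powers exist. Then $t(C)\le2^{2^{O(|C|)}}$, and $t(C)\le2^{|C|^{O(1)}}$ if $C$ is function-free. For every $r$ there are such clauses of size $r^{O(1)}$ with $t(C)\ge2^{2^r}-1$, and function-free ones with $t(C)\ge2^r-1$.*

*Proof of Corollary 2* The upper bounds follow from Theorems 3 and 4 and Lemma 2. For the lower bounds, take a machine that, on input $1^r$, runs through all binary words of length $2^r$ (resp. $r$) and then accepts. Apply Theorem 5 and the last assertion of Lemma 2. □

### 4.3 Examples

*Example 2* All powers of $p(f(X))\leftarrow p(X)$ exist, but its head and call are not unifiable. By Theorem 3(b), it is equivalent to no finite maximal hypothesis. In contrast, $C_1^2$ and $C_1^3$ in Example 1 are both variants of $p(f(X),Y)\leftarrow p(Z,W)$. Hence $t(C_1)=1$.

*Example 3* The clause $p(X)\leftarrow p(Y),e(X,Y)$ is unbounded. Now consider

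$$C_2=p(X)\leftarrow p(Y),\ e(X,Y),\ e(X,c),\ e(c,Y),\ e(c,c).$$

Replacing the middle variable of $C_2^2$ by $c$ gives $C_2^2\succeq C_2^3$. So $C_2$ is bounded, although in every power the side literals link the head to the call. Appendix B controls substitutions that break such links.

## 5 Further topics and related work

### 5.1 Beyond one linear clause

Theorem 1 fails for two linear clauses. Let $F=\{\neg p(a),\ p(b)\}$ and, for $j\ge1$,

$$H_j=\{p(a)\leftarrow p(f^j(a)),\ \ p(f^j(a))\leftarrow p(b)\}.$$

Each $H_j$ entails $\neg F$ and requires the atom $p(f^j(a))$ in the field. Thus no finite field is complete for all of them.

Nor can complete fields be computed for single definite clauses with two body atoms. Otherwise we could decide $C\models D$ by skolemizing $D$, computing a complete field $T$ for $\neg D$, and testing $C\succeq Bot(\neg D,T)$. This implication problem is undecidable (Marcinkowski and Pacholski 1992).

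The Main Theorem has similar limits. Uniform boundedness is undecidable for one non-linear Datalog rule, and also for linear programs with several rules (Marcinkowski 1999).

### 5.2 Earlier work on implication and boundedness

Idestam-Almquist (1995) reduced implication to subsumption by or-introduction, which has the effect of adding tautologies. His completeness result concerns T-implication, where a finite set of terms is supplied. For function-free clauses, the terms of the example suffice (Nienhuys-Cheng and de Wolf 1996). Toth (2014) proved that Imparo is complete by inverse subsumption, using a connected theory that depends on the hypothesis. Theorem 1 provides one field for all linear clauses. Its proof extends an observation of Gottlob (1987), that the positive and negative parts of a clause subsume those of its non-tautological consequences, to the inner atoms of a path.

Schmidt-Schauß (1988) proved that implication by a two-literal clause is decidable. Corollary 1 allows any number of side literals. The integer offsets in Appendix A follow the idea of the weighted graphs of Devienne (1990).

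Ioannidis (1985), Naughton (1986) and Naughton and Sagiv (1987) decided boundedness for restricted linear Datalog rules. The notion of a persistent variable comes from this line of work. Vardi (1988) proved NP-completeness for programs with one linear recursive rule of arity two. Hillebrand et al. (1991) reported a decidability result, based on semilinear sets, for one linear rule with initialization rules. It is not listed in the abstract of their full paper (Hillebrand et al. 1995), and we do not use it. The undecidability results for "linear sirups" surveyed by Kikot et al. (2021) concern programs that also have initialization rules.

We know of no earlier determination of the complexity of uniform boundedness for a linear rule of unrestricted arity, with or without function symbols.

## 6 Conclusion and future work

For one linear clause and a ground bridge theory, the induction field need not be supplied by the user. It can be computed, with an optimal number of atoms up to the constant in the exponent. We have also determined the complexity of recognizing the linear clauses that need only boundedly many tautologies. Function symbols raise this complexity from PSPACE to EXPSPACE.

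In our setting, the base cases of the recursion come from the bridge theory. It remains to determine which non-ground base clauses can be learned together with the recursive clause while a complete field stays computable.

## Appendix A: Proof of Theorem 3

Treat $p$ as a function symbol, and let $V$ be the set of subterms of $A$ and $A'$. The pair $(u,i)\in V\times\mathbb Z$ stands for the copy of $u$ in step $i$. Let $\approx$ be the least equivalence on $V\times\mathbb Z$ such that:

- $(A',i)\approx(A,i+1)$ for all $i$;
- if $(f(u_1,\dots,u_r),i)\approx(f(v_1,\dots,v_r),j)$, then $(u_l,i)\approx(v_l,j)$ for all $l$.

The second condition is called *decomposition*. A *clash* is a pair of equivalent non-variable nodes with different top symbols. A *cycle* is a closed walk that moves between equivalent nodes or from a node to one of its arguments, with at least one move of the second kind.

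A finite unification problem is solvable exactly when its closure has no clash and no cycle (Paterson and Wegman 1978). Every pair in $\approx$ is derived within finitely many steps of a chain. Hence all powers exist if and only if $\approx$ has no clash and no cycle.

*Proof of (a)* For a shift-invariant equivalence on $V\times\mathbb Z$, let $\Delta(u,v)$ be the set of $\delta$ such that $(u,0)$ is equivalent to $(v,\delta)$. The pairs with $\Delta(u,v)\ne\emptyset$ partition $V$ into groups. Within a group, each $\Delta(u,v)$ is a coset $a+g\mathbb Z$, with a common $g\ge0$. We store these numbers, and let $b\ge1$ bound their absolute values.

Start with the equivalence generated by the first condition. Suppose that decomposition fails for $u,v$ and their arguments $u_l,v_l$. Then $\Delta(u,v)=a+g\mathbb Z$ is not contained in $\Delta(u_l,v_l)$. The latter is empty or a coset, so it misses $a$ or $a+g$. Add the missing pair and all its shifts. One of three things happens:

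1. Two groups merge, and the stored numbers are at most $4b$ in absolute value.
2. The modulus of a group changes from $0$ to a positive number at most $3b$.
3. A positive modulus is replaced by a proper divisor.

Each of the first two cases occurs at most $|V|$ times. So all numbers have $O(|V|)$ bits, and the third case occurs polynomially often. Thus $\approx$ is computed in polynomial time.

Clashes can now be read off. For cycles, form a directed graph on $V$ with edges of weight $a$ and loops of weights $\pm g$ for each stored coset, and an edge of weight $0$ from each term to each argument. A cycle exists exactly when some argument edge lies on a closed walk of weight $0$. This is reachability with one integer counter and binary weights, which is in NP (Haase and Halfon 2014). □

*Proof of (b)* The projection of $\approx$ to $V$ is the least equivalence that identifies $A$ with $A'$ and is closed under decomposition. Since $A,A'$ are not unifiable, the projection has a clash or a cycle. A clash would lift to $\approx$, so there is a cycle. In particular, $C$ is not function-free.

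The cycle lifts to a walk from some $(u,0)$ to $(u,\delta)$. Write $u_i$ for the instance of $u$ in step $i$ of a chain. There is then a nonempty term position $\pi$ such that

$$u_i|_\pi=u_{i+\delta} \tag{2}$$

in every chain, for all $i$ beyond a fixed distance from its ends. Terms are finite, so $\delta\ne0$. Exchanging head and call if necessary, assume $\delta>0$.

Suppose that $(m,m+d)$ is a shortcut. Take a chain indexed by $[-2J,2J]$, for large $J$, and replace its steps $1,\dots,m+d$ by $m$ steps. The new chain has values $u'_i=u_i$ for $i\le0$ and $u'_i=u_{i+d}$ for $i>m$.

For $m<l\le J$, write $l=i+j\delta$ with $-\delta<i\le0$. Applying (2) in both chains gives

$$u_l=u_i|_{\pi^j}=u'_l=u_{l+d}.$$

For $l=m+1$, it follows that $u_l=u_{l+d\delta}=u_l|_{\pi^d}$. But a finite term is not a proper subterm of itself. □

*Proof of (c)* Repeating the unified instance of $C$ gives chains of all lengths. Every atom of a most general chain therefore generalizes one atom of size $s$.

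Let $I_j$ be the set of atoms that begin a chain of length $j$. These are the instances of the head of $C^j$. We have $I_{j+1}\subseteq I_j$, and $I_{j+1}$ is determined by $I_j$. Proper instantiation of an atom increases its size minus its number of distinct variables (Reynolds 1970). Here this quantity lies between $1$ and $s$. Hence $I_j=I_s$ for all $j\ge s$. The same holds for the atoms that end chains.

Call a chain *extendable* if it can be prolonged by $s$ steps at both ends. It can then be prolonged by any number of steps. Extendability depends only on the end atoms, and a chain is extendable exactly when each of its steps is.

Let $C\sigma$ be the middle step of the most general chain of length $2s+1$. Its instances are exactly the extendable steps. The heads of these steps are the atoms that both begin and end arbitrarily long chains, and so are their calls. Thus $A\sigma$ and $A'\sigma$ are variants.

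Write them as $G(\bar X)$ and $G(\bar Y)$, where $\bar X$ lists the distinct variables of $A\sigma$. With a new predicate $p^\circ$, put

$$C^\circ=p^\circ(\bar X)\vee\neg p^\circ(\bar Y)\vee Q\sigma .$$

This clause is normal and is computed in polynomial time. It is function-free if $C$ is. Its chains correspond exactly to the extendable chains of $C$.

A shortcut of $C$ preserves end atoms, and hence extendability, so it is a shortcut of $C^\circ$. Conversely, the middle $n$ steps of a chain of length $n+2s$ are extendable. A shortcut $(m,n)$ of $C^\circ$ replaces them by $m$ steps. □

## Appendix B: Proof of Theorem 4

We first prove a statement about finite relational structures, and then apply it to clauses.

**Definition 5** (Segment) Fix a finite set of *hubs* and a number $w$. A *segment* is a finite relational structure containing the hubs, together with two disjoint lists of $w$ distinct non-hub elements. These are its *left pins* and *right pins*.

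The *graph* of a segment has the non-hub elements as vertices. Two vertices are adjacent if they occur in a common fact. Distances and components refer to this graph. A segment is *split* if no component contains both a left and a right pin.

A *homomorphism* preserves facts and fixes every hub. It may send non-hubs to hubs, and it can be chosen independently on different components. A *morphism* is a homomorphism that also preserves both lists of pins. We write $X\to Y$ if there is a morphism, and $X\equiv Y$ if there are morphisms in both directions.

The product $XY$ identifies the right pins of $X$ with the left pins of $Y$, and shares the hubs. Products respect $\to$.

A segment $Z$ is a *core* if every morphism $Z\to Z$ is bijective (cf. Hell and Nešetřil 1992). A smallest member of an equivalence class is a core. If $Z$ is a core and $X\equiv Z$, there are morphisms

$$\iota:Z\to X,\qquad \rho:X\to Z,\qquad \rho\iota=\mathrm{id}, \tag{3}$$

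because a permutation of $Z$ has finite order. In particular, $\iota$ is injective and sends non-hubs to non-hubs.

For Lemmas 3–5, let $P$ be a segment with at most $N\ge1$ elements, and **assume that $P^m\to P^n$ for some $1\le m<n$**. We call the factors of $P^j$ its *blocks*.

**Lemma 3** *There is a split core $Z$ such that $P^j\equiv Z$ for all sufficiently large $j$.*

*Proof of Lemma 3* Iterating the assumption gives $P^m\to P^c$ for some $c$ larger than the number of elements of $P^m$. Let $Y$ be the substructure induced on the image. A walk from a left pin to a right pin of $P^c$ meets $c+1$ disjoint lists of pins. Hence $Y$ is split.

Put $X=P^cYP^c$ and $e=2c+m$. Then $X$ is split and $P^e\to X$.

We also have $X\to P^j$ for every $j\ge2c$. Send the first factor, together with the components of $Y$ that contain no right pin, to the first $2c$ blocks. Send the rest to the last $2c$ blocks. Thus $X\equiv P^e$, and $P^j\to P^{j+1}$ for all $j\ge e$.

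Next, $X^3\to X^2$. Send the outer factors to the two factors of $X^2$. Send the components of the middle factor that contain a left pin to the second factor, and its other components to the first. Consequently,

$$P^{2e}\to P^{2e+1}\to\cdots\to P^{3e}\to P^{2e}.$$

So all $P^j$ with $j\ge2e$ are equivalent. Their core is split, because by (3) it embeds in $X^2$. □

It follows that $PZ\equiv ZP\equiv ZZ\equiv Z$. The next lemma is the main step.

**Lemma 4** *Every vertex of $Z$ that is connected to a left pin has distance at most $3N$ from the left pins. The same holds for the right pins.*

*Proof of Lemma 4* By symmetry, we treat the left pins. Let $d(z)$ be the distance in $Z$ from $z$ to the left pins, possibly infinite. Call a vertex *large* if its component in $Z$ has more than $N$ elements.

Take $\iota:Z\to PZ$ and $\rho:PZ\to Z$ as in (3), and put $r=\iota\rho$. We also regard $Z$ as the second factor of $PZ$. A vertex $z$ of $Z$ with $d(z)>0$ occurs in no fact of the first factor.

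Let $R=PZ\setminus\iota(Z)$. Since $PZ$ has at most $N$ more elements than $Z$, the set $R$ has at most $N$ elements. The map $r$ takes its values outside $R$ and fixes every element outside $R$.

*Claim.* No large vertex $z$ of $Z$ with $d(z)>2N$ belongs to $R$.

Suppose that $z\in R$. Let $R_0$ be the set of vertices reachable from $z$ in $Z$ without leaving $R$. By a *neighbour* we mean a vertex outside $R_0$ that is adjacent to it. Since $z$ is large, there is a neighbour. Every neighbour is fixed by $r$.

All members of $R_0$ and all neighbours have $d>N$. So $R_0$ contains no left pin. It contains no right pin either, because these belong to $\iota(Z)$.

Call $x\in R_0$ *tied* if some walk leads from $x$ through $R_0$ to a neighbour, and $r$ sends no vertex of this walk to a hub. The walk can be taken to have length at most $N$. Its image under $r$ ends at the same neighbour, which has $d>N$. Hence, for tied $x$, the element $r(x)$ is a vertex of $Z$ with $d(r(x))>0$. Define $g:Z\to Z$ by

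$$g(x)=\begin{cases}x&\text{if }x\notin R_0,\\ r(x)&\text{if }x\text{ is tied},\\ \rho(x)&\text{otherwise.}\end{cases}$$

Consider a fact of $Z$ that meets $R_0$.

- Suppose that it contains a neighbour or a tied element. Then $r$ sends each of its untied elements of $R_0$ to a hub, and on such elements $r$ and $\rho$ agree. So $g=r$ on this fact. Its image is a fact of $PZ$ containing a vertex of $Z$ with $d>0$, and hence is a fact of $Z$.
- Otherwise $g=\rho$ on this fact, and its image is again a fact of $Z$.

Thus $g$ is a morphism, and it is bijective because $Z$ is a core. It follows that $r$ sends no member of $R_0$ to a hub. All members of $R_0$ are therefore tied, and $g=r$ on $R_0$. But then $z$ is not in the image of $g$. This proves the claim.

Let $W$ be the set of large vertices with $d>3N$, and let $x\in W$. Choose a connected set of $N+1$ vertices of $Z$ containing $x$. By the claim, this set lies in $\iota(Z)$. So $\rho$ maps it injectively onto a connected set of vertices. Hence $y=\rho(x)$ is large, and $\iota(y)=x$.

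If $d(y)$ is finite, apply $\iota$ to a shortest walk from $y$ to a left pin. We get a walk from $x$ to a left pin of $PZ$. It must reach a left pin of the factor $Z$ before its end. Therefore

$$d(y)<\infty\quad\text{implies}\quad d(\iota(y))<d(y). \tag{4}$$

Whether or not $d(y)$ is finite, we obtain $y\in W$. So $\rho$ maps the finite set $W$ injectively into itself. It thus permutes $W$, and $\iota$ is its inverse there.

By (4), $d$ has no least finite value on $W$, so it has no finite value on $W$. A vertex with finite $d>3N$ would be large and would belong to $W$. Hence there is no such vertex. □

Put $\ell=6N+2$. Let $P^*$ consist of two copies of $P^\ell$ that share only the hubs. Its left pins are those of the first copy, and its right pins are those of the second. It has at most $16N^2$ elements, and $P^*\to P^j$ for all $j\ge\ell$.

**Lemma 5** *$Z\to P^*$. Moreover, $P^{m'}\to P^{n'}$ for some $1\le m'<n'\le(16N^2)^{w+1}$.*

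*Proof of Lemma 5* Embed $Z$ in a large power of $P$ by (3). By Lemma 4, the components with left pins, and their facts, lie in the first $3N+1$ blocks. Those with right pins lie in the last $3N+1$ blocks. Since $Z$ is split, they map to the respective copies in $P^*$.

Let $U$ be a component without pins. It suffices to find a homomorphism of $U$ into $P^\ell$. Note that no homomorphism of $U$ into $Z$ sends a vertex to a hub. Otherwise, extending it by the identity would contradict that $Z$ is a core.

If the embedded $U$ contains no pin of any block, it lies in one block and we are done. Otherwise add blocks at both ends, so that $U$ meets the middle pins of $P^aP^b$, where $P^a\equiv P^b\equiv Z$.

Map $P^aP^b$ to $ZZ$ factor by factor. Since $ZZ\to Z$, the image of $U$ contains no hub. It is thus connected and contains a middle pin. By Lemma 4, it lies within distance $3N$ of the middle pins.

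Now embed $ZZ$ back into $P^aP^b$, again factor by factor. The resulting image of $U$, with its facts, lies in the $6N+2$ blocks around the middle pins. This proves $Z\to P^*$.

By Lemma 3, there is a least $j\ge1$ with $P^j\to P^*$. Under such a morphism, the lists of right pins of the $j$ blocks have distinct images. Otherwise we could delete the blocks between two lists with equal images. Hence $j\le(16N^2)^w$. Take $m'=j$ and $n'=\max(j+1,\ell)$. □

*Proof of Theorem 4* Let $C$ be normal, with head of arity $k$, and put $q=k!$. Form a two-way infinite chain of renamed copies of $C$, identifying variables only as the shared atoms require. By normality, each finite part is a most general chain.

From one atom of the chain to the next, variables move between argument positions according to a partial injection of $\{1,\dots,k\}$. Call a variable *persistent* if it moves on a cycle. It then returns to its position after $q$ steps. Every other variable occurs in at most $k+1$ consecutive steps.

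Divide the chain into blocks of $q$ steps, and make each block a segment as follows.

- Its elements are the subterms of the arguments of its literals.
- Its facts are its side literals and, for each compound element $f(u_1,\dots,u_r)$, the tuple $(u_1,\dots,u_r,f(u_1,\dots,u_r))$ in a relation reserved for $f$.
- Its hubs are the elements all of whose variables are persistent. They include the ground elements and are the same in every block.
- Its pins are the non-hub elements shared with the preceding or the following block. The two lists are ordered to correspond under the shift by $q$ steps.

A non-hub element occurs in at most two consecutive blocks. So the two lists are disjoint, all blocks are copies of one segment $P$, and $j$ consecutive blocks form $P^j$. We may take $N=q|C|$.

We next bound $w$. All variables of a pin occur in the atom shared by its two blocks. Each pin is a copy of a subterm $u$ of $C$ that contains a variable with non-persistent copies. These copies are pairwise distinct, so at most $k$ copies of $u$ lie in one list. Hence $w\le k|C|$. If $C$ is function-free, the pins are variables and $w\le k$.

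We claim that

$$C^{qm}\succeq C^{qn}\quad\text{if and only if}\quad P^m\to P^n. \tag{5}$$

A subsuming substitution matches the end atoms, so it fixes the hubs and preserves the pins. Every compound element is a subterm of a side literal, so the substitution sends it to an element and preserves all facts. Variables that occur only in inner atoms lie in no fact and may be sent anywhere.

Conversely, a morphism preserves the relations for the function symbols. It therefore acts on terms as the substitution given by its values on variables. This substitution matches the end atoms and sends side literals to side literals. This proves (5).

Iterating a shortcut $(m,n)$ of $C$ gives the shortcut $(qm,qn)$. By (5) and Lemma 5, $C$ then has a shortcut whose second entry is at most $q(16N^2)^{w+1}$. Both assertions follow. □

## Appendix C: Proof of Theorem 5

We use the standard encoding of computations by tilings (see van Emde Boas 1997). From the input, one computes in polynomial time a set $\Gamma$ of tiles, horizontal and vertical relations $\Gamma_h,\Gamma_v\subseteq\Gamma^2$, subsets $\Gamma_l,\Gamma_b\subseteq\Gamma$, and a tile $acc$.

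A *tiling* is a rectangle that respects both relations. Its first column lies in $\Gamma_l$, its first row lies in $\Gamma_b$, and its last row ends in $acc$. The encoding has three properties:

1. A tiling with $h$ rows shows that the input is accepted within $h$ steps.
2. If the input is accepted in space $S$, counting the input cells, there are tilings of every width at least $S+2$.
3. Horizontally related tiles agree on membership in $\Gamma_b$, and vertically related tiles agree on membership in $\Gamma_l$.

The third property is obtained by marking the first row and the first column in the tiles.

Use the tiles and a new symbol $\star$ as constants. For a term $z$, put

$$K(z)=\{e(z,c):c\in\Gamma_l\}\cup\{v(z,c):c\in\Gamma_b\}\cup\{e(\star,z),\ v(\star,z)\}.$$

Let $K_0$ consist of the following ground atoms:

- all of $K(c)$, for $c\in\Gamma\cup\{\star\}$;
- $e(c,c')$ for $(c,c')\in\Gamma_h$, and $v(c,c')$ for $(c,c')\in\Gamma_v$;
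- $e(acc,\star)$, and $v(c,\star)$ for $c\in\Gamma$.

Let $L$ exceed the space bound by at least $2$, and define

$$C_L=p(X_0,\dots,X_{L-1})\leftarrow p(X_1,\dots,X_L),\ e(X_0,X_1),\ v(X_0,X_L),\ K(X_0),\ K_0 .$$

The power $C_L^m$ has head $p(X_0,\dots,X_{L-1})$ and call $p(X_m,\dots,X_{m+L-1})$. Its other body atoms are $K_0$ and, for $0\le i<m$, the atoms $e(X_i,X_{i+1})$, $v(X_i,X_{i+L})$ and $K(X_i)$.

**Lemma 6** *A tiling of width $L$ gives a shortcut of $C_L$. A shortcut $(m,n)$ of $C_L$ gives a tiling with at most $m$ rows.*

*Proof of Lemma 6* Given a tiling with $h$ rows, put $m=(h+3)L$. Fix the first $L$ variables. Send the next $hL$ variables to the tiles, row by row, and the next $L$ variables to $\star$. Send each remaining $X_i$ to $X_{i+1}$.

Atoms whose image is ground are sent into $K_0$. Atoms whose image has one variable and one constant are sent into some $K(X_i)$ with $i\le m$. The remaining atoms are fixed or shifted by one. Hence $C_L^m\succeq C_L^{m+1}$.

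Conversely, let $C_L^m\theta\subseteq C_L^n$ with $m<n$, and write $z_i=X_i\theta$. Then $z_i=X_i$ for $i<L$, and $z_m=X_n$.

If $z_0,\dots,z_m$ were all variables, the $e$-atoms would force $z_m=X_m$. So some constant among them is followed by a variable, and this constant must be $\star$. Let $z_j$ be the first $\star$. Then $j<m$ and $z_{j-1}=acc$.

Let $z_i$ be a tile with $i<j$, so that $i\ge L$. Since no earlier value is $\star$, the available atoms give

$$z_i\notin\Gamma_l\ \Rightarrow\ (z_{i-1},z_i)\in\Gamma_h,\qquad z_i\notin\Gamma_b\ \Rightarrow\ (z_{i-L},z_i)\in\Gamma_v. \tag{6}$$

Call a run of consecutive tiles before $z_j$ a *row* if its first tile, and no other, lies in $\Gamma_l$. By (6), a row respects $\Gamma_h$. By property 3, either all or none of its tiles lie in $\Gamma_b$.

Moving left from $z_{j-1}$ and using (6), we find a row ending in $acc$. If a row lies outside $\Gamma_b$, then by (6) and property 3 the run $L$ places earlier is again a row, and the two rows are vertically related. Repeating this, we reach a row in $\Gamma_b$. These rows form a tiling, and there are at most $m$ of them. □

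For polynomial space, $C_L$ has polynomial size, and Lemma 6 proves the theorem.

For exponential space, take $L=2^r$ with $r$ polynomial in the input length. We store the $L$ arguments in a binary tree, arranged as in the flexible arrays of Braun and Rem (1983). With a binary function symbol $f$, define

$$s_r=X,\quad s'_r=Y,\qquad s_{j-1}=f(s_j,U_j),\quad s'_{j-1}=f(U_j,s'_j)\qquad(1\le j\le r),$$

and put

$$C=p(X,s_0)\leftarrow p(X',s'_0),\ e(X,X'),\ v(X,Y),\ K(X),\ K_0 .$$

This clause has polynomial size. Its head and call are unifiable, since both trees can be made the complete binary tree of depth $r$ with all leaves equal.

Write $u[i]$ for the instance of a term $u$ in step $i$ of a chain. We have $X'[i]=X[i+1]$ and $s'_0[i]=s_0[i+1]$. Away from the ends of the chain, decomposition and induction on $j$ give

$$U_j[i]=s_j[i+2^{j-1}],\qquad s'_j[i]=s_j[i+2^j]. \tag{7}$$

Hence $Y[i]=X[i+L]$ and $s_{j-1}[i]=f(s_j[i],\,s_j[i+2^{j-1}])$. It follows that $s_0[i]$ is a complete binary tree whose leaves are $X[i],\dots,X[i+L-1]$ in a fixed order.

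Conversely, these equations define a two-way infinite chain from any choice of the values $X[i]$. So the most general extendable step has $L+1$ distinct variables $X[0],\dots,X[L]$. The clause $C^\circ$ of Appendix A is therefore $C_L$, up to renaming and the order of arguments. Theorem 3(c) and Lemma 6 complete the proof. □
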